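# Minimax Regret of Trend-Aware Caching against the Optimal Replacement Policy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Trend-aware caching learns how the popularity of a video depends on a $d$-dimensional context. Li, Xu, van der Schaar and Li bounded its learning regret over $K$ requests by $\tilde O(K^{2d/(2d+1)})$, relative to an oracle that keeps the most popular contents in each period. This paper determines the best possible regret relative to the optimal causal replacement policy. We assume that popularity is an unknown Lipschitz function of the context, that total popularity is bounded below, and that the node knows how contexts are computed during the current period. Contexts may react arbitrarily to past requests. Provided that the Lipschitz constant, the catalog and the periods are not too small, our upper and lower bounds agree up to absolute constants for $d\ge2$, and up to a logarithm for $d=1$. Apart from a cost of order one cache reload per period, the minimax regret is of order $K^{d/(d+1)}$ when popularity is revealed after a fixed delay, and $K^{(d+1)/(d+2)}$ when it is never revealed. The algorithms use a planner that takes exponential time in general. In the setting of Li et al., with their Lipschitz condition holding pointwise, a logarithmic-time variant has learning regret $\tilde O(K^{1-1/d})$.**

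## I. Introduction

A video cache must decide what to keep before it knows what will be watched. Trend-Caching [1], [2] describes each content by a context in $[0,1]^d$, such as its recent view counts. It learns the map from context to popularity online and evicts the content with the lowest forecast. For a cache of size $s$ and periods of $\phi$ requests, the proof of the main theorem of [1] bounds the number of hits lost in $K$ requests by

$$2sK/\phi+\tilde O\big(s\phi K^{2d/(2d+1)}\big).\tag{1}$$

The first term is then discarded because $\phi\gg s$, and asymptotic optimality is concluded.

This leaves three questions. First, there is no lower bound, so the right rate is unknown. Second, the discarded term is linear in $K$. Third, the analysis treats popularity as constant within a period and compares with the $s$ most popular contents. View counts, however, change with every request. Once popularity reacts to requests, a good policy has to look ahead, because a chunk with no demand now may be needed shortly and can be admitted only when it is requested.

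We address all three questions by comparing with the best causal policy that knows the request law. Let popularity be $\beta$-Lipschitz and sum to at least one, let at most $n$ contents have positive popularity at a time, and let the popularity of a requested content be revealed $\theta$ requests later. Define

$$v=\frac{s^{d+1}(n\beta)^d}{K},\qquad \rho=\min\Big\{v^{\frac1{d+2}},\ \max\big\{v^{\frac1{d+1}},\ (v\theta/s)^{\frac1d}\big\}\Big\}.\tag{2}$$

Our contributions are as follows.

- We propose Trend-Planning, which needs to know the rule that produces contexts only for the current period. Over $T$ periods and for $d\ge2$, it loses at most $s(T-1)+28K\rho$ hits to the optimal policy (Theorem 1). No stationarity or mixing is assumed. For $d=1$, the delay $\theta$ carries an extra logarithmic factor.
- We prove that every policy loses at least $10^{-3}\min\{K,\ s(T-1)+K\rho\}$ hits on some instance, provided that $\beta\ge4$, $n\ge2$, $\phi\ge5s$ and the catalog has at least $3s+n$ contents (Theorem 2). In this range and for $d\ge2$, the minimax regret is thus determined in all parameters at once.
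- When one known rule produces the contexts throughout, we obtain asymptotic optimality with no discarded term (Corollary 1).
- In the setting analyzed in [1], with a pointwise Lipschitz condition, we replace the planner by a priority queue. This keeps the logarithmic running time and lowers the exponent in (1) to $1-1/d$ (Theorem 3).

For the value $d=4$ used in [1], the learning part of the hit rate gap in (1) decays as $K^{-1/9}$. Our rates are $K^{-1/4}$ in that setting, $K^{-1/5}$ against the optimal policy, and $K^{-1/6}$ against the optimal policy without any popularity feedback.

Section II discusses earlier work, and Section III gives the model. Section IV describes the algorithm, which is analyzed in Section V. Section VI treats contexts that are constant within a period, and Section VII concludes.

## II. Related Work

The closest work is [1] and its conference version [2], from which we take the replacement model, the delayed feedback and the hierarchy of hypercubes. Context-based popularity learning was later studied with bandit feedback [3] and with incremental clustering [4]. The oracle in [3] again stores the contents with the highest expected demand. Ranking by current request intensity gives an upper bound on the hit probability of causal policies [5], but a cache that cannot prefetch need not attain it.

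For adversarial requests, regret is usually measured against the best static cache [6], [7], or against finite-state prefetchers [8]. The optimal causal policy is the classical benchmark in stochastic paging [9]–[11]. Pabbaraju and Vakilian [12] learn an unknown Markov chain from samples and come within a factor close to two of this benchmark. Since requests do not depend on the cache, our problem is also a decision process with exogenous inputs [13], [14]. Here the exogenous state is the entire request history, and there are no resets. We know of no earlier minimax rate for context-driven caching against the optimal causal policy. Table I compares the bounds.

**TABLE I.** Dependence of the learning regret on $K$, with other parameters fixed and the per-period reload cost omitted.

| | Benchmark | Popularity within a period | Feedback | Regret | Matching lower bound |
|---|---|---|---|---|---|
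| [1] | Top $s$ | Constant | Delayed | $\tilde O(K^{2d/(2d+1)})$ | No |
| Theorem 3, case (ii) | Top $s$ | Constant | Delayed | $\tilde O(K^{1-1/d})$ | Not claimed |
| Theorems 1, 2 | Optimal policy | History-dependent | Delayed | $K^{d/(d+1)}$ | Yes |
| Theorems 1, 2 | Optimal policy | History-dependent | Requests only | $K^{(d+1)/(d+2)}$ | Yes |

Several of our tools are known. Proposition 2 is a simulation lemma in the sense of [15]. Related bounds for paging policies optimized for a nominal law, which also use the stability of the future cost under a change of cache, appear in [16]. Proposition 3 combines the covering of Kolmogorov and Tikhomirov [17] with the idea of Blum and Burch [18] of treating online algorithms as experts, using the low-switching sampler of [19]. The lower bound uses Assouad's method [20]. The exponents $1/d$ and $1/(d+2)$ are familiar from nearest-neighbor estimation [21] and noisy regression [20]. What is new is the resulting characterization (2), together with the construction that makes each of its terms necessary.

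## III. System Model

A node with room for $s$ contents serves requests $c_1,\dots,c_K$ from a catalog of $C$ equal-sized contents. Let $Y_k$ be the set cached when request $k$ arrives, with $Y_1=\emptyset$. The request is a hit if $c_k\in Y_k$. After a miss the node may insert $c_k$, evicting one content if the cache is full. No other change is allowed. We write $\mathcal A(Y,c)$ for the set of caches reachable from $Y$ after a request for $c$.

The requests are divided into $T$ periods of length $\phi=K/T$. At the start of period $m$, the node is given a *feature map* $F_m$. For each request $k$ of that period, it assigns to every content $c$ the context

$$x_k(c)=F_m(c_1,\dots,c_{k-1};c)\in[0,1]^d .$$

The maps are fixed in advance but otherwise arbitrary. A change of map models outside events such as new releases. If contexts are view counts over sliding windows of requests, one map suffices and $T=1$.

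An unknown function $g:[0,1]^d\to[0,\infty)$ gives the popularity of a context. Conditionally on the past, content $c$ is requested with probability

$$p_k(c)=\frac{g(x_k(c))}{G_k},\qquad G_k=\sum_{c'}g(x_k(c')).\tag{3}$$

The popularity $M_k=g(x_k(c_k))$ of the requested content is revealed just after request $k+\theta$, where $\theta\in\{0,1,\dots,\infty\}$. If $\theta=\infty$, the node sees only requests and contexts.

Let $H(K,\pi)$ be the hit rate of a policy $\pi$. The optimal policy $\pi^*$ maximizes $\mathbb EH(K,\pi)$ with knowledge of $g$ and of all the maps $F_1,\dots,F_T$, but not of future requests. The regret of $\pi$ is

$$R(\pi)=K\,\mathbb E\big[H(K,\pi^*)-H(K,\pi)\big].$$

A learning policy may be randomized and may depend on $K,T,s,d,n,\beta$ and $\theta$.

## IV. Trend-Planning Algorithm

### A. Algorithm Overview

Trend-Planning uses a forecast $f$ of $g$ to plan until the end of the current period. Let $q_k^f$ be the law (3) with $f$ in place of $g$, taken to be uniform if the denominator vanishes.

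Given the history, let $V_k^f(Y)$ be the largest expected number of hits from request $k$ to the end of its period, starting from cache $Y$, when requests follow $q^f$. Let $U_k^f(Y;c)$ be the same quantity for the requests after $k$, given $c_k=c$. It is zero if $k$ ends a period. Then

$$V_k^f(Y)=\sum_c q_k^f(c)\,Q_k^f(Y,c),\qquad Q_k^f(Y,c)=\mathbf 1\{c\in Y\}+\max_{Y'\in\mathcal A(Y,c)}U_k^f(Y';c).\tag{4}$$

To *plan with $f$* at request $k$ is to choose as $Y_{k+1}$ a maximizer in (4) for $(Y_k,c_k)$, with ties broken by a fixed rule.

The algorithm has two modes. Both use the dyadic partitions of $[0,1]^d$ at levels $l=0,\dots,L$, where level $l$ has $2^{ld}$ cubes of side $2^{-l}$. The cubes at level $L$ are called leaves and have side $h=2^{-L}$.

### B. Popularity Forecasting

In *tree mode*, each cube stores as its *label* the first revealed popularity of a request whose context lies in it. For a context $x$, take the deepest labeled cube containing $x$. If it has level $l$ and label $M$, the forecast is

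$$f(x)=\max\{0,\ M-\beta2^{-l}\}.\tag{5}$$

If there is no such cube, $f(x)=0$. At request $k$ the node plans with the forecast $f_k$ built from the labels revealed before that request.

The subtraction in (5) ensures that popularity is never overestimated. Contents without demand therefore contribute no error, however many there are.

### C. Learning without Popularity Feedback

*Mixture mode* ignores the labels. Let $\mathcal E$ be the family of functions that are constant on each leaf, take values in $\{0,\beta h,2\beta h,\dots,2\beta\}$, and differ by at most $\beta h$ between leaves that share a face.

Each $f\in\mathcal E$ runs a virtual cache $Z_k^f$ that always plans with $f$. Its weight $w_k(f)$ is $e^{-\eta}$ raised to the number of its misses before request $k$, where $\eta=\sqrt{h^{-d}/(sK)}$. A leader $\hat f_1$ is drawn uniformly from $\mathcal E$. After request $k$ the node takes two steps.

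1. With probability $w_{k+1}(\hat f_k)/w_k(\hat f_k)$ it keeps the leader. Otherwise it draws $\hat f_{k+1}$ with probability proportional to $w_{k+1}$.
2. It *follows* the target $Z_{k+1}=Z_{k+1}^{\hat f_{k+1}}$. That is, it inserts a missed $c_k$ exactly when $c_k\in Z_{k+1}$, evicting a content outside $Z_{k+1}$ if the cache is full.

## V. Performance Analysis

**Assumption 1.** *For some $\beta\ge1$, we have $|g(x)-g(x')|\le\beta\|x-x'\|_\infty$ for all $x,x'$. After every history, $G_k\ge1$ and at most $n$ contents have positive popularity.*

The Lipschitz condition is the pointwise form of Assumption 1 in [1], which is stated there in expectation and tested on data pointwise. A Euclidean constant $\beta$ becomes $\beta\sqrt d$ in our norm. The condition $G_k\ge1$ takes the lower bound $M^{inf}$ of [1] as the unit of popularity. One may always take $n=C$.

### A. Upper Bound on the Popularity Forecast Error

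For forecasts with $0\le f_k\le g$, define

$$e_k=\frac1{G_k}\sum_c(g-f_k)(x_k(c)),\qquad J=\#\{k<K:f_{k+1}\ne f_k\}.$$

The error $e_k$ covers the whole catalog, including contents that are not requested. Write $\Sigma_L=\sum_{l=0}^L2^{l(d-1)}$. This is at most $2h^{1-d}$ for $d\ge2$ and equals $L+1$ for $d=1$.

**Proposition 1.** *Under Assumption 1 and for $\theta<\infty$, tree mode satisfies $0\le f_k\le g$, $J\le h^{-d}$, and*

$$\mathbb E\sum_{k=1}^Ke_k\le2n\beta hK+h^{-d}+4n\beta\theta\,\Sigma_L .$$

The proof is in Appendix B. The three terms come from discretization, from the first request in each leaf, and from waiting for labels.

### B. Lower Bound on the Cache Hit Rate

A single unexpected request can change the entire future of the request process. It cannot, however, make one cache worth more than $s$ hits above another. This gives the following bound, proved in Appendix C.

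**Proposition 2.** *Suppose that the node plans at request $k$ with a function $f_k$ that is determined before that request and satisfies $0\le f_k\le g$. Then*

$$R\le s(T-1)+2s\,\mathbb EJ+2s\,\mathbb E\sum_{k=1}^Ke_k .$$

Appendix D applies this bound to one virtual cache and obtains the guarantee for the second mode.

**Proposition 3.** *Under Assumption 1, mixture mode satisfies*

$$R\le s(T-1)+4sn\beta hK+4\sqrt{sKh^{-d}} .$$

**Theorem 1.** *Let Assumption 1 hold and let $d\ge2$. With the mode and depth chosen from the parameters, Trend-Planning satisfies*

$$R\le s(T-1)+28K\rho,$$

*where $\rho$ is given by (2). For $d=1$, the same holds with $\theta$ replaced by $\theta(1+\log_2K)$ in (2).*

*Proof.* Since $R\le K$, we may assume $\rho\le1$. Choose $h=2^{-L}$ in the interval $[\rho/(sn\beta),\,2\rho/(sn\beta))$. Then

$$sn\beta h\le2\rho,\qquad sh^{-d}\le Kv\rho^{-d}.\tag{6}$$

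If $\rho=v^{1/(d+2)}$, use mixture mode. By (6), $sKh^{-d}\le K^2\rho^2$, so Proposition 3 gives $R\le s(T-1)+12K\rho$.

Otherwise use tree mode. In this case $\rho^{d+1}\ge v$ and $\rho^d\ge v\theta/s$. Propositions 1 and 2 give

$$R\le s(T-1)+4sh^{-d}+4sn\beta hK+8sn\beta\theta\,\Sigma_L .$$

By (6), the second term is at most $4K\rho$ and the third is at most $8K\rho$. For $d\ge2$, the last term is at most

$$16sn\beta\theta\Big(\frac{\rho}{sn\beta}\Big)^{1-d}=16K\rho\,\frac{v\theta}{s\rho^d}\le16K\rho .$$

For $d=1$, (6) gives $2^L\le K$. The last term is then at most $8K(v/s)\,\theta(1+\log_2K)\le8K\rho$. ∎

**Corollary 1.** *Suppose that one known feature map governs an infinite request stream and that Assumption 1 holds. For every $d\ge1$, there is a policy that does not depend on $K$ and has regret $O(K^{d/(d+1)})$ if $\theta<\infty$, and $O(K^{(d+1)/(d+2)})$ if $\theta=\infty$. The constants depend on $s,n,\beta,\theta,d$. In particular, its expected hit rate gap to the optimal policy tends to zero.*

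*Proof.* Restart the algorithm on blocks of lengths $1,2,4,\dots$, treating each block as one period and starting all virtual caches from the current cache. The proofs of Propositions 1–3 apply to any comparison policy and to any initial segment of a block. The only change is that the two end terms in (9) below no longer vanish, which costs at most $2s$ per block. Summing the bounds of Theorem 1 over the blocks gives the claim. ∎

### C. Optimality of the Regret Bound

**Theorem 2.** *Let $d\ge1$, $\beta\ge4$, $n\ge2$, $C\ge3s+n$ and $\phi\ge5s$. For every $\theta$ and every learning policy, there is an instance satisfying Assumption 1 on which*

$$R\ge10^{-3}\min\{K,\ s(T-1)+K\rho\}.$$

The proof is in Appendix E. The node must choose between two videos of $s$ chunks each, and a rare request in the next $s$ steps determines which of them is replayed. Small errors therefore accumulate over $n-1$ contents and $s$ steps, and each wrong choice puts $s$ hits at stake. This is a worst case over feature maps. Particular features, such as view counts, may allow smaller regret.

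For $d\ge2$ and $v\le1$, the two theorems identify three regimes.

| Delay | Learning part of the minimax hit rate gap |
|---|---|
| $\theta\le sv^{-1/(d+1)}$ | $v^{1/(d+1)}$ |
| $sv^{-1/(d+1)}\le\theta\le sv^{-2/(d+2)}$ | $(v\theta/s)^{1/d}$ |
| $\theta\ge sv^{-2/(d+2)}$ | $v^{1/(d+2)}$ |

Thus a short delay costs only a constant factor, while sufficiently late labels do not improve on the requests alone. Theorem 2 also shows that a loss of order $s$ per period cannot be avoided when the feature map may change without notice.

### D. Complexity of Trend-Planning

In tree mode $L\le\log_2K$, so storing a label or evaluating a forecast takes $O(d\log K)$ time. Solving (4) directly takes time exponential in $s$ and $\phi$, even when $g$ is known. Mixture mode solves it for up to $e^{2h^{-d}}$ functions. Theorem 1 is therefore a statement about what can be learned, and it does not give an efficient policy in general.

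## VI. Contexts That Are Constant within a Period

Suppose now, as in the analysis of [1], that popularity does not change within a period. Let the contexts $x_m(c)$ be fixed at the start of period $m$, and let $p_m$ be the corresponding law (3). We consider two ways of generating the requests of the period.

- (i) They are drawn independently from $p_m$.
- (ii) Content $c$ is requested exactly $\phi p_m(c)$ times, in any order.

In case (ii), popularity is the realized request rate, as in [1]. We use the benchmark of that paper,

$$R^{\rm top}=\mathbb E\Big[\sum_{m=1}^T\phi\max_{|S|\le s}p_m(S)-K\,H(K,\pi)\Big].$$

In case (i), $R^{\rm top}\ge R$.

The *ranking variant* freezes the forecast (5) at the start of each period and ranks contents by it, breaking ties by a fixed order. On a miss, it inserts the requested content if there is room. Otherwise it replaces the lowest-ranked cached content if the requested one ranks higher. It needs only the contexts of requested and cached contents, and it uses neither the feature map nor $n$.

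**Theorem 3.** *Let Assumption 1 hold, with $\theta<\infty$ and $d\ge2$, and let contexts be constant within each period. With a suitable depth, the ranking variant satisfies*

$$R^{\rm top}\le sK/\phi+12s\beta(\theta+2\phi)^{1/d}K^{1-1/d}$$

*in case (ii). In case (i), the bound holds with the additional term $5(s\beta K)^{d/(d+1)}$. For $d=1$, replace $\theta+2\phi$ by $(\theta+2\phi)(1+\log_2K)$. If $\phi\ge s$, the amortized time per request is $O(d\log K)$.*

The proof is in Appendix F. Both exponents are smaller than the exponent in (1) for every $d$.

## VII. Conclusion

When the rule that produces contexts is known for the current period, a cache that learns a Lipschitz popularity function can compete with the optimal replacement policy, even if popularity reacts to its own history. For $d\ge2$ and under the size conditions of Theorem 2, the minimax regret is $\min\{K,s(T-1)+K\rho\}$ up to absolute constants.

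Three questions remain open. For $d=1$, the delay terms in our bounds differ by a logarithm. We do not know the minimax rate for view-count features specifically. It would also be useful to find history-dependent feature maps that admit efficient planning.

## Appendix A: Some Lemmas

**Lemma 1.** *Let $Z_1,Z_2,\dots$ be sets of at most $s$ contents. If the node follows them as in Section IV-C, then on every request sequence*

$$\sum_k\big(\mathbf 1\{c_k\in Z_k\}-\mathbf 1\{c_k\in Y_k\}\big)\le|Z_1\setminus Y_1|+\sum_k\big|Z_{k+1}\setminus(Z_k\cup\{c_k\})\big| .$$

*Proof.* If a full cache misses $c_k\in Z_{k+1}$, it holds some content outside $Z_{k+1}$, so the rule is feasible. The rule guarantees $Z_{k+1}\setminus Y_{k+1}=Z_{k+1}\setminus(Y_k\cup\{c_k\})$. With $\Phi_k=|Z_k\setminus Y_k|$, it follows that

$$\Phi_{k+1}\le\Phi_k-\mathbf 1\{c_k\in Z_k\setminus Y_k\}+\big|Z_{k+1}\setminus(Z_k\cup\{c_k\})\big| .$$

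Sum over $k$ and use $\Phi\ge0$. ∎

**Lemma 2.** *For every $f$ and every history, each of $V_k^f(\cdot)$, $U_k^f(\cdot\,;c)$ and $Q_k^f(\cdot,c)$ differs by at most $s$ between any two caches.*

*Proof.* Each is an optimal expected number of hits under a request law that does not depend on the cache. A node starting from $Y$ can simulate the optimal policy started from $Y'$ and follow its cache. The last sum in Lemma 1 then vanishes, so the node loses at most $|Y'\setminus Y|\le s$ hits. ∎

**Lemma 3.** *Under Assumption 1, the forecast (5) satisfies $0\le f\le g$. Consider a content with context $x$ and request probability $p=g(x)/G$, where $G\ge1$. Its error $\epsilon=(g-f)(x)/G$ satisfies the following.*

- *(a) $\epsilon\le p$.*
- *(b) If the leaf containing $x$ is labeled, then $\epsilon\le2\beta h$.*
- *(c) If $l$ is the smallest level at which the cube containing $x$ is unlabeled, then $\epsilon\le4\beta2^{-l}$.*

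*Proof.* The label of a level-$l$ cube is within $\beta2^{-l}$ of $g$ throughout that cube. Hence $f\le g$, and $g(x)-f(x)\le2\beta2^{-l}$ whenever the level-$l$ cube containing $x$ is labeled. This proves (b), and also (c) for $l\ge1$. Part (a) follows from $f\ge0$. It implies (c) for $l=0$, because $p\le1\le\beta$. ∎

## Appendix B: Proof of Proposition 1

The forecast changes only when a leaf receives its label, so $J\le h^{-d}$.

Call a cube *visited* at request $k$ if it contains the context of an earlier request. Call it *pending* if it is visited but unlabeled. Each cube is pending for at most $\theta$ requests.

Only the contents with positive popularity contribute to $e_k$, and there are at most $n$ of them. We divide them according to the state of their leaf and apply Lemma 3.

*Labeled leaf.* These contents contribute at most $2n\beta h$ per request.

*Unvisited leaf.* These contents contribute at most the sum of their probabilities $p_k(c)$. This is the conditional probability that request $k$ is the first in its leaf. The expected sum over $k$ is therefore at most $h^{-d}$.

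*Pending leaf.* For such a content, the largest unlabeled cube containing its context is also pending. If that cube has level $l$, the content contributes at most $4\beta2^{-l}$. The total at request $k$ is thus at most

$$4n\beta\sum_{l=0}^L2^{-l}\,\mathbf 1\{\text{some level-}l\text{ cube is pending}\}.$$

The indicator for level $l$ equals one for at most $\theta2^{ld}$ requests. Summing over $k$ gives at most $4n\beta\theta\Sigma_L$. ∎

## Appendix C: Proof of Proposition 2

Write $q_k=q_k^{f_k}$. Both $p_k(c)$ and $q_k(c)$ are at least $f_k(x_k(c))/G_k$, and these lower bounds sum to $1-e_k$. Hence the total variation distance satisfies

$$\mathrm{TV}(p_k,q_k)\le e_k.\tag{7}$$

Let $Y_k^*$ be the cache of any causal comparison policy on the same requests. With all values computed for $f_k$, define

$$\begin{aligned}
W_k&=V_k(Y_k^*)-V_k(Y_k),\\
W_k^+&=U_k(Y_{k+1}^*;c_k)-U_k(Y_{k+1};c_k),\\
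D_k(c)&=Q_k(Y_k^*,c)-Q_k(Y_k,c).
\end{aligned}$$

By Lemma 2, all three lie in $[-s,s]$. The node attains the maximum in (4), and the comparison policy cannot exceed it. Therefore

$$\mathbf 1\{c_k\in Y_k^*\}-\mathbf 1\{c_k\in Y_k\}+W_k^+\le D_k(c_k).$$

The function $D_k$ is determined before request $k$, and $\sum_cq_k(c)D_k(c)=W_k$. By (7),

$$\mathbb E[D_k(c_k)\mid\text{past}]\le W_k+2se_k.\tag{8}$$

Summing over $k$ gives

$$R\le\mathbb E\Big[W_1-W_K^++\sum_{k<K}(W_{k+1}-W_k^+)\Big]+2s\,\mathbb E\sum_ke_k.\tag{9}$$

Both caches start empty, so $W_1=0$. Also $W_K^+=0$. If $k$ ends a period, then $W_k^+=0$ and the $k$-th summand is at most $s$. Inside a period, the summand is zero if $f_{k+1}=f_k$ and at most $2s$ otherwise. ∎

## Appendix D: Proof of Proposition 3

*Approximation.* If $\min g>\beta$, multiply $g$ by $\beta/\min g$. This preserves Assumption 1 and the request law, and mixture mode does not read labels. We may thus assume $\min g\le\beta$, which implies $g\le2\beta$.

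On each leaf $P$, let $f^\circ$ be $\inf_Pg$ rounded down to a multiple of $\beta h$. The infima on two leaves that share a face differ by at most $\beta h$, and so do their roundings. Hence $f^\circ\in\mathcal E$ and $0\le g-f^\circ\le2\beta h$.

Apply Proposition 2 with $f_k\equiv f^\circ$, so that $J=0$ and $e_k\le2n\beta h$. It shows that the virtual cache $Z^{f^\circ}$ has regret at most $s(T-1)+4sn\beta hK$.

*Size of the family.* Let $N=h^{-d}$, and order the leaves so that consecutive ones share a face. A member of $\mathcal E$ has at most $2/h+1\le3N$ choices on the first leaf and three on each later leaf. Therefore $|\mathcal E|\le N3^N\le e^{2N}$.

*Following the leader.* The requests are independent of the node's random choices, so we condition on them. Let $\bar w_k=\sum_fw_k(f)$. By induction, $\hat f_k$ has law $w_k/\bar w_k$, because

$$\Pr[\hat f_{k+1}=f]=\frac{w_{k+1}(f)}{\bar w_k}+\Big(1-\frac{\bar w_{k+1}}{\bar w_k}\Big)\frac{w_{k+1}(f)}{\bar w_{k+1}}=\frac{w_{k+1}(f)}{\bar w_{k+1}} .$$

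For losses in $[0,1]$, exponential weights has expected total loss within $\ln|\mathcal E|/\eta+\eta K/8$ of the best expert [22, Theorem 2.2]. This bounds the expected excess of the misses of the targets $Z_k$ over those of $Z^{f^\circ}$.

The leader is redrawn with probability at most $1-e^{-\eta}\le\eta$ per request. In Lemma 1, a summand is zero when the leader is kept and at most $s$ otherwise. The node therefore loses at most

$$2N/\eta+\eta K/8+s\eta K\le4\sqrt{sKN}$$

expected hits relative to $Z^{f^\circ}$. ∎

## Appendix E: Proof of Theorem 2

We use two videos $A$ and $B$ of $s$ chunks each, $n-1$ *triggers* and $s+1$ *fillers*, for a total of $3s+n$ contents.

### 1) The popularity function

Fix $r\in(0,1]$ and $a\in\{0,1/(4s)\}$, to be chosen below. Let $\delta=r/8$ and $\Delta=\delta/s$. For $i\in\{0,1\}$, put

$$\lambda_i=a+i\Delta,\qquad z_i=(1+\lambda_i)^{-s},\qquad b=z_0+z_1-1 .$$

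Since $\lambda_i\le1/(2s)$, we have $z_i\ge e^{-1/2}$ and hence $b\in[0,1]$.

Let $y_1,\dots,y_N$ be the points of $[0,1/4]^d$ whose coordinates are multiples of $2\Delta/(n\beta)$. Then $N\ge(sn\beta/r)^d$, or equivalently

$$K/N\le sr^d/v.\tag{10}$$

For $\sigma\in\{0,1\}^N$, set $g(y_j)=\lambda_{\sigma_j}/(n-1)$. Give the points $\frac12\mathbf 1$, $\frac34\mathbf 1$ and $\mathbf 1$ the values $0$, $b$ and $1$. These data are $\beta$-Lipschitz, because $\Delta/(n-1)\le2\Delta/n$ and $\beta\ge4$. Extend them to a $\beta$-Lipschitz function on the cube and take its positive part.

A feature map can now give any content popularity $0$, $b$ or $1$ without depending on $\sigma$. Below, a content has popularity $0$ unless stated otherwise. To *play* a video is to give its chunks popularity $1$, one at a time and in order.

### 2) The feature map

The stream consists of $I=\lfloor K/(4s+1)\rfloor\ge K/(10s)$ episodes. Any remaining requests repeat the last chunk played. Each episode is assigned a point $y_j$ and has three phases.

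1. *Preview ($2s$ requests).* Both videos are played, beginning with the one played most recently ($A$ in the first episode).
2. *Trigger phase ($s+1$ requests).* At step $t$, filler $t$ has popularity $1$. As long as no trigger has been requested in this phase, all triggers have context $y_j$ if $t\le s$, and the first trigger has popularity $b$ if $t=s+1$.
3. *Replay ($s$ requests).* Video $A$ is played if a trigger was requested, and $B$ otherwise.

Assumption 1 holds, and the whole map may be disclosed in advance.

Assign the points to runs of $\lceil I/N\rceil$ consecutive episodes, using each point for at most one run. An episode then has at most $i_0=\lceil I/N\rceil-1$ predecessors with the same point. By (10),

$$(4s+1)\,i_0\le sr^d/v,\qquad i_0\le r^d/(4v).\tag{11}$$

### 3) Regret in one episode

Video $B$ is replayed with probability $z_{\sigma_j}/(z_0+z_1)$. It is therefore the likelier video if $\sigma_j=0$, and $A$ is the likelier video if $\sigma_j=1$. In both cases the two probabilities differ by $\gamma=(z_0-z_1)/(z_0+z_1)$. Bernoulli's inequality gives $z_0/z_1\ge1+s\Delta/(1+a)\ge1+0.8\delta$, so $\gamma\ge\delta/3$.

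Consider a reference policy that knows $\sigma$. It ends each preview holding the likelier video, admits nothing in the trigger phase, and ends each replay holding the replayed video. This is feasible because a video can be loaded while it is played. The policy has $s$ hits in every preview after the first, and it hits all requests after the last episode.

No content is requested twice in the first two phases of an episode. Any policy thus has at most $s$ hits in them, and none in the first episode. So the node can never gain on the reference policy outside the replays.

Let $u$ be the number of chunks of $A$ that the node holds at the end of a preview. It then holds at most $s-u$ chunks of $B$, and no chunk can be loaded again before its request in the replay. Its conditional expected loss to the reference policy in the replay is therefore at least $\gamma u$ if $\sigma_j=0$, and at least $\gamma(s-u)$ if $\sigma_j=1$.

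Fix the other coordinates of $\sigma$. Let $P_0$ and $P_1$ be the laws of the node's observations up to the end of this preview, for the two values of $\sigma_j$. If $\mathrm{TV}(P_0,P_1)\le1/2$, the average of the two losses is at least

$$\frac\gamma2\big(\mathbb E_0u+\mathbb E_1(s-u)\big)\ge\frac{\gamma s}2\big(1-\mathrm{TV}(P_0,P_1)\big)\ge\frac{\gamma s}4 .$$

If this holds in every episode, averaging over $\sigma$ gives an instance with

$$R\ge I\gamma s/4\ge Kr/960.\tag{12}$$

### 4) Two choices of parameters

First take $a=0$ and $r=r_1:=\min\{1,v^{1/(d+1)}\}$. The observations under $P_0$ and $P_1$ can be coupled to agree until a trigger with context $y_j$ is requested. In particular, no label from $y_j$ is generated before then. By (11),

$$\mathrm{TV}(P_0,P_1)\le i_0s\Delta\le\frac{r^{d+1}}{32v}\le\frac1{32}.$$

Next, if $\theta\ge1$, take $a=1/(4s)$ and $r=r_2:=\min\{1,v^{1/(d+2)},(v\theta/s)^{1/d}\}$. By (11), $(4s+1)i_0\le\theta$. Hence no label from $y_j$ has been revealed by the end of the preview.

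The two laws then differ only in at most $i_0s$ steps. In each such step a trigger is requested with probability $t_i=\lambda_i/(1+\lambda_i)$ under $P_i$, and its identity is uniform under both laws. The Kullback–Leibler divergence of one step is at most

$$\frac{(t_1-t_0)^2}{t_0(1-t_0)}=\frac{\Delta^2}{a(1+a+\Delta)^2}\le4s\Delta^2 .$$

By the chain rule and (11),

$$\mathrm{KL}(P_1\|P_0)\le4i_0\delta^2\le\frac{r^{d+2}}{64v}\le\frac1{64}.$$

Pinsker's inequality now gives $\mathrm{TV}(P_0,P_1)\le1/2$.

With $r_2=0$ when $\theta=0$, we have $\max\{r_1,r_2\}\ge\min\{1,\rho\}$. So (12) yields an instance with $R\ge K\min\{1,\rho\}/960$.

### 5) The cost of period boundaries

Draw $\xi_1,\dots,\xi_T$ independently and uniformly from $\{A,B\}$. The map $F_m$ plays $\xi_m$, repeats its last chunk $\phi-3s$ times, and then plays $\xi_m$ followed by the other video.

A policy that knows all the maps hits every repetition. It has $s$ hits in the last $2s$ requests of each period, which is the maximum possible. It can also end period $m$ holding $\xi_{m+1}$, and so it hits the first $s$ requests of the next period.

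The node's cache at the end of period $m$ is independent of $\xi_{m+1}$, so it hits at most $s/2$ of those requests in expectation. No policy hits the first $s$ requests of the first period. Some choice of the maps therefore gives $R\ge s(T-1)/2$.

The larger of our two lower bounds is at least $\big(s(T-1)+K\min\{1,\rho\}\big)/962$, which proves the theorem. ∎

## Appendix F: Proof of Theorem 3

Fix a period $m$ with frozen forecast $f$ and total popularity $G$. Let $S_m$ be the $s$ highest-ranked contents of the catalog, and let $S_m^*$ maximize $p_m(S)$ over $|S|\le s$.

A content of $S_m$ is admitted at its first miss and is not evicted later in the period. The expected number of hits in the period is thus at least $\phi p_m(S_m)-s$. Since $f\le g$ and $S_m$ maximizes the sum of the forecasts,

$$p_m(S_m^*)-p_m(S_m)\le\frac1G\sum_{c\in S_m^*}(g-f)(x_m(c)).$$

Now call a cube *pending in period $m$* if it is unlabeled at the start of the period and has been visited by its end. A cube first visited at request $j$ is pending only in periods that meet $[j,j+\theta]$. These periods contain at most $\theta+2\phi$ requests.

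We divide the contents of $S_m^*$ with positive popularity as in Appendix B, and sum their errors over all $K$ requests.

- Contents with labeled leaves contribute at most $2s\beta hK$.
- Contents with pending leaves contribute at most $4s\beta(\theta+2\phi)\Sigma_L$, by Lemma 3(c).
- In case (ii) there are no other contents, because each one with positive popularity is requested during the period. In case (i), each remaining leaf is unvisited at every request of the period. These contents contribute at most $h^{-d}$ in expectation, exactly as in Appendix B.

Hence

$$R^{\rm top}\le sT+2s\beta hK+4s\beta(\theta+2\phi)\Sigma_L+h^{-d}\,\mathbf 1\{\text{case (i)}\}.$$

Let $\kappa=((\theta+2\phi)/K)^{1/d}$, with the stated replacement when $d=1$. If $\kappa>1$, the claimed bound exceeds $K$ and we take $L=0$. Otherwise let $h_0=\kappa$ in case (ii) and $h_0=\max\{\kappa,(s\beta K)^{-1/(d+1)}\}$ in case (i), and choose $h=2^{-L}\in[h_0,2h_0)$.

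Then $L\le\log_2K$, and the third term is at most $8s\beta\kappa K$. The second term is at most $4s\beta h_0K$. In case (i), the last term is at most $(s\beta K)^{d/(d+1)}$. Adding these gives the stated bounds.

Finally, each request needs at most one forecast, one label update and one priority queue update. Each period needs at most $s$ further forecasts and a rebuild of the queue. For $s\le\phi\le K$, this is $O(d\log K)$ amortized time per request. ∎
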